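\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{myDef}{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Core-selecting Incentive Mechanism with Stability for Every Participant and Coalition Size at Nearly Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A core-selecting mechanism pays the $n$ participants of federated learning amounts that are close to the VCG payments and leave coalitions little reason to break away. Every coalition constraint costs one model evaluation. Ji, Xu, Ge and Li showed that $O(n/\delta^2)$ sampled coalitions suffice, at constant confidence, to satisfy all but a $\delta$ fraction of the constraints under one distribution. In this paper, we obtain that guarantee under a whole family of distributions at once. Up to logarithmic factors, our mechanism makes $(n+\kappa)/\delta$ evaluations, where $\kappa$ is the mass of the pointwise maximum of the family. The best earlier bounds give $n\kappa/\delta$. The objective is met within a tolerance $\gamma$, on which the cost depends logarithmically. In particular, for inverse polynomial tolerance and failure probability, $O(n\log^2 n/\delta)$ evaluations ensure that, for every participant and every size, at most a $\delta$ fraction of the coalitions of that size containing that participant can block. We prove that this number is optimal up to a constant factor, and that mechanisms which choose their coalitions in advance need $\Omega(n^2/\delta)$ evaluations.
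\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning depends on data owners who are willing to supply good data and to stay in the federation. VCG (Vickrey--Clarke--Groves) payments address the first requirement, and the core addresses the second. Following core-selecting auctions \cite{day}, Ji, Xu, Ge and Li \cite{ji} combine the two in a quadratic program over the strong $\epsilon$-core. The program has one constraint for each coalition, and the server must aggregate and test a model to learn that constraint. Their main result \cite[Theorem 5]{ji} is that $O((n+\log(1/\Delta))/\delta^2)$ coalitions drawn from a distribution $P$ are enough. With probability $1-\Delta$, the coalitions that block the resulting payment have $P$-mass at most $\delta$.

Such a guarantee protects only the coalitions that $P$ is likely to produce. The algorithm of \cite{ji} samples uniformly, so almost all of its coalitions have about $n/2$ members. The guarantee can hold while every coalition of size $3n/4$ blocks. A participant would want more: whatever size of coalition it considers, few of those available to it should gain by leaving. This asks for stability under $n(n-1)$ distributions at once.

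Stability from samples was introduced in \cite{balcan}. Bounds of order $n/\delta^2$ were proved for the core in \cite{balkanski} and for the least core in \cite{yan}, and iterative methods were given in \cite{gemp}. Harris, Prasad and Trockman \cite{harris} run the ellipsoid method with a sampled separation oracle, and reach the least core within a tolerance using $\tilde O(n^2/\delta)$ evaluations. The best bound that we know for one distribution comes from scenario optimization. By the theorem of Campi and Garatti \cite{campi}, the sampled program with a fixed convex tie-breaking rule needs only $O((n+\log(1/\Delta))/\delta)$ coalitions. With several distributions, the scenario approach pays this amount for each of them \cite{schildbach}. When they overlap, one can instead sample from their normalized pointwise maximum, which multiplies the cost by the mass $\kappa$ of that maximum.

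Costs that are additive in the dimension and the number of distributions are known in collaborative PAC learning \cite{blum,chen,nguyen}. Those algorithms return a majority vote of several hypotheses. They do not apply here, because the server has to announce a single payment vector, and an average of vectors can violate a constraint that most of them satisfy. Table \ref{tab} compares the available bounds.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{4pt}
\caption{Evaluations, without logarithmic factors. Earlier results are applied to the normalized pointwise maximum with accuracy $\delta/\kappa$. Rows marked $\dagger$ allow a tolerance in the objective.}
\label{tab}
\begin{tabular}{llll}
\hline
 & One & A family of & Every participant\\
 & distribution & distributions & and size\\ \hline
\cite{ji,balkanski,yan} & $n/\delta^2$ & $n\kappa^2/\delta^2$ & $n^3/\delta^2$\\
\cite{harris}$^\dagger$ & $n^2/\delta$ & $n^2\kappa/\delta$ & $n^3/\delta$\\
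\cite{campi} & $n/\delta$ & $n\kappa/\delta$ & $n^2/\delta$\\
This paper$^\dagger$ & $n/\delta$ & $(n+\kappa)/\delta$ & $n/\delta$\\ \hline
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{enumerate}
\item We give a core-selecting mechanism that is stable under a whole family of distributions and makes $\tilde O((n+\kappa)/\delta)$ evaluations (Theorem \ref{main}). It reuses one pool of evaluated coalitions for all distributions and all candidate payments.
\item For stability with respect to every participant and size, we determine the optimal cost. At tolerance $n^{-4}$ and failure probability $1/n$, it is $\Theta(n\log^2n/\delta)$ (Corollary \ref{cor} and Theorem \ref{tight}). Sampling in advance, as in \cite{ji}, costs $\Omega(n^2/\delta)$ however the sample is chosen and used (Theorem \ref{oneshot}).
\item For every family, a variant of the mechanism is optimal up to a logarithmic factor, a factor two in $\delta$, and an additive $\tilde O(n/\delta)$ (Theorem \ref{every}).
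\end{enumerate}

For a single distribution we do not improve the order $n/\delta$ of \cite{campi}, and Theorem \ref{oneshot} shows that no mechanism can. The improvement lies in what nearly the same number of evaluations guarantees.

Several ingredients are borrowed. The outer loop is the center-of-gravity method \cite{levin,newman}. Testing candidates on random examples goes back to \cite{angluin,littlestone} and is applied to the core in \cite{harris}. The idea that a validation set can be reused while it seldom objects appears in \cite{dwork}. Multiplicative weights on distributions are used in \cite{chen,nguyen}, and our update has the form of Soft-Bayes \cite{orseau}. The new step is to let these weights govern the growth of a shared pool, so that they also bound the bias caused by reusing it.

Section \ref{s2} sets up the problem. Section \ref{s3} reduces core selection to a short sequence of tests, and Section \ref{s4} carries out the tests by adaptive sampling. Lower bounds follow in Section \ref{s5}, and closing remarks in Section \ref{s6}.

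\section{Background and Problem Formulation}\label{s2}

\subsection{Background of Core-selecting Payments}
Let $N=\{1,\dots,n\}$, $n\ge2$, be the participants, and let $0$ be the server. In one round of the data sharing game of \cite{ji}, a nonempty coalition $S$ together with the server has worth
\begin{equation}\label{fl}
w(S)=b_0+\sum_{i\in S}\beta_i\max\{A_S-A_{\{i\}},0\}.
\end{equation}
Here $b_0>0$ is the budget, $\beta_i>0$ is a preference parameter, and $A_S\in[0,1]$ is the measured accuracy of the model aggregated from $S$. After division by $b_0+\sum_i\beta_i$, all values lie in $[0,1]$. We therefore call any $w:2^N\to[0,1]$ with $w(\emptyset)=0<w(N)$ a \emph{game}. An \emph{evaluation} reveals $w(S)$ for one chosen $S$.

An outcome $x=(\pi,\epsilon)$ consists of the participants' surpluses and a relaxation. Writing $\pi(S)=\sum_{i\in S}\pi_i$, we take outcomes from
\[
X=\{(\pi,\epsilon)\in\mathbb R_+^{n+1}:\ \pi(N)\le w(N),\ \epsilon\le2\}.
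\]
The server keeps $\pi_0=w(N)-\pi(N)$, and participant $i$ is paid $\pi_i$ minus its valuation of the global model. Coalition $S$ \emph{blocks} $x$ if $\pi(S)+\pi_0+\epsilon<w(S)$, that is, if
\begin{equation}\label{block}
\pi(N\setminus S)-\epsilon>w(N)-w(S).
\end{equation}
Let $U(x)$ be the set of blocking coalitions. It is contained in $\mathcal A=2^N\setminus\{\emptyset,N\}$.

The VCG surplus is $\pi_i^{VCG}=w(N)-w(N\setminus\{i\})$. The core-selecting program minimizes the convex function
\[
\sigma(x)=\|\pi-\pi^{VCG}+\varsigma\epsilon\mathbf 1\|_2
\]
over $C=\{x\in X:U(x)=\emptyset\}$. We denote the minimum by $\sigma^*$. The program in \cite{ji} has $\varsigma=1$, while the bound on the gain from false data in that paper suggests $\varsigma=-1$. All our results hold for either sign.

The restriction $\epsilon\le2$ loses nothing. No coalition blocks when $\epsilon\ge1$, and $\sigma$ is nondecreasing in $\epsilon\ge1$ because $|\pi_i-\pi_i^{VCG}|\le1$. The same two facts give
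\begin{equation}\label{basic}
\vol(C)\ge\tfrac12\vol(X),\qquad \max_X\sigma\le3\sqrt n.
\end{equation}

\subsection{Problem Formulation}
Let $\mathcal P=\{P_1,\dots,P_k\}$ be a family of distributions on $\mathcal A$, chosen by the operator, and let $\delta,\gamma,\Delta\in(0,1)$.

\begin{myDef}
A mechanism is \emph{$(\delta,\gamma,\Delta)$-accurate} for $\mathcal P$ if, on every game, it returns with probability at least $1-\Delta$ an outcome $x\in X$ with two properties.
\begin{itemize}
\item \textbf{Simultaneous Stability:} $P_j(U(x))\le\delta$ for every $j$.
\item \textbf{Optimality:} $\sigma(x)\le\sigma^*+\gamma$.
\end{itemize}
The mechanism learns about the game only through evaluations. Its \emph{cost} is the largest number of evaluations in any run.
\end{myDef}

For $k=1$, the first property is membership in the $\delta$-probable core of \cite{ji}. The second rules out the trivial solution of taking $\epsilon$ large. We measure the size of the family by
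\[
\Lambda(S)=\max_jP_j(S),\qquad \kappa=\sum_{S\in\mathcal A}\Lambda(S)\le k.
\]
In information theory, $\kappa$ is known as the Shtarkov sum \cite{shtarkov}.

Our main example is the family $\mathcal P^\star$ of the uniform distributions on the classes
\[
\mathcal C_{i,s}=\{S:\ i\in S,\ |S|=s\},\quad i\in N,\ 1\le s<n.
\]
It has $k=n(n-1)$ members, but
\begin{equation}\label{kappa}
\kappa=\sum_{s=1}^{n-1}\binom ns\Big/\binom{n-1}{s-1}=\sum_{s=1}^{n-1}\frac ns\le n(1+\ln n).
\end{equation}

\section{Core-selecting Incentive Mechanism based on Cutting Planes}\label{s3}
A \emph{test} receives an outcome $x$ and either accepts it or reports a coalition in $U(x)$. It is allowed to accept a blocked outcome. Given a test, set
\[
T=\big\lceil3(n+1)\ln(6\sqrt n/\gamma)\big\rceil
\]
and proceed as follows.

\begin{enumerate}[Step 1:]
\item Evaluate $N$ and all $N\setminus\{i\}$. Let $K_0$ be the set of outcomes in $X$ that none of these coalitions blocks.
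\item For $t=1,\dots,T$, submit the centroid $x_t$ of $K_{t-1}$ to the test. If it reports $S_t$, let
\[K_t=\{x\in K_{t-1}:S_t\notin U(x)\}.\]
If it accepts, let $h_t$ be the gradient of $\sigma^2$ at $x_t$, and let
\[K_t=\{x\in K_{t-1}:\langle h_t,x-x_t\rangle\le0\}.\]
Leave the loop early if $h_t=0$ or $\vol(K_t)=0$.
\item Return an accepted outcome with the smallest $\sigma$.
\end{enumerate}

By Step 1, the returned outcome always satisfies $\pi_i\le\pi_i^{VCG}+\epsilon$. The analysis of the loop is standard and rests on a known lemma.

\begin{lemma}[Gr\"unbaum \cite{grunbaum}]\label{grun}
A closed halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume.
\end{lemma}

\begin{lemma}\label{cut}
For any test, some outcome is accepted, and the returned outcome satisfies $\sigma\le\sigma^*+\gamma$. A reported coalition blocks no later candidate.
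\end{lemma}
\begin{IEEEproof}
The last claim holds because the sets $K_t$ are nested and convex. If $h_t=0$, the accepted point $x_t$ minimizes $\sigma$ globally. Assume that this does not occur.

Let $x^*\in C$ attain $\sigma^*$, let $\alpha=\gamma/(3\sqrt n)$, and put $C'=(1-\alpha)x^*+\alpha C\subseteq C\subseteq K_0$. By (\ref{basic}) and convexity, $\sigma\le\sigma^*+\gamma$ on $C'$, and $\vol(C')\ge\alpha^{n+1}\vol(X)/2$. By Lemma \ref{grun}, each step removes at least a third of the volume. The final set therefore has volume at most
\[
(2/3)^T\vol(X)<(\alpha/2)^{n+1}\vol(X)\le\vol(C').
\]
So some $y\in C'$ is removed at some step $t$. No coalition blocks $y$, hence $x_t$ was accepted and $\langle h_t,y-x_t\rangle>0$. Convexity gives $\sigma(x_t)\le\sigma(y)\le\sigma^*+\gamma$.
\end{IEEEproof}

\section{Efficient Core-selecting Incentive Mechanism based on Adaptive Sampling}\label{s4}
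We now need a test that accepts only stable outcomes. A fresh sample for each candidate would cost at least $T\kappa/\delta$ in total. A fixed sample of size about $\kappa/\delta$ is cheaper, but the candidates are fitted to the coalitions it reports, so it may stop being representative. We keep one pool and enlarge it slightly after each report, mainly from the distributions under which the reported coalition is likely.

A \emph{Poisson sample of intensity} $\nu:\mathcal A\to\mathbb R_+$ draws each $S$ an independent $\mathrm{Poisson}(\nu(S))$ number of times. Fix an order on $\mathcal A$ and define
\[
M_0=\frac4\delta\ln(kT),\quad M=\frac4\delta\ln\frac{2kT}\Delta,\quad B=M\kappa+M_0T.
\]
The test is Algorithm \ref{alg}. If the total number of draws ever exceeds $2B+\log_2(2/\Delta)$, the mechanism gives up before evaluating them and returns an arbitrary outcome.

\begin{algorithm}[ht]
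\caption{Shared-pool test at step $t$}\label{alg}
\begin{algorithmic}
\State \textbf{Initially:} empty pool, $\lambda_0=0$, and $\omega_{1,j}=M_0/k$ for all $j$.
\State $\lambda_t\gets M\Lambda+\sum_j\omega_{t,j}P_j$
\State Draw a Poisson sample of intensity $\lambda_t-\lambda_{t-1}$.
\State Evaluate its coalitions and add them to the pool.
\If{some coalition in the pool blocks $x_t$}
\State Report the first such coalition $S_t$ in the fixed order.
\State $q_{t,j}\gets P_j(S_t)/\lambda_t(S_t)$ for all $j$
\Else
\State Accept $x_t$, and set $q_{t,j}\gets0$ for all $j$.
\EndIf
\State $\omega_{t+1,j}\gets\omega_{t,j}(1+M_0q_{t,j})$ for all $j$
\end{algorithmic}
\end{algorithm}

Throughout this section, the $P_j$ may be any nonnegative measures of total mass at most one. The next two lemmas concern the run without the rule for giving up. The first shows that the pool grows slowly.

\begin{lemma}\label{weights}
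At every step $t\le T$ we have $\lambda_t(\mathcal A)\le B$ and, for every $j$,
\[
\prod_{t'<t}(1+Mq_{t',j})\le e^{M\delta/4}.
\]
\end{lemma}
\begin{IEEEproof}
The total weight starts at $M_0$. A report at step $t$ raises it by
\[
M_0\sum_j\omega_{t,j}P_j(S_t)/\lambda_t(S_t)\le M_0.
\]
Hence $\sum_j\omega_{t,j}\le M_0T$, which proves the first claim. It also gives
\[
\prod_{t'<t}(1+M_0q_{t',j})=\omega_{t,j}/\omega_{1,j}\le kT.
\]
Since $M\ge M_0$, Bernoulli's inequality yields $1+Mq\le(1+M_0q)^{M/M_0}$ for $q\ge0$. The product in the statement is thus at most $(kT)^{M/M_0}=e^{M\delta/4}$.
\end{IEEEproof}

The second lemma shows that the same product bounds the effect of reusing the pool.

\begin{lemma}\label{reuse}
Fix a game and an index $j$. With probability at least $1-\Delta/(2k)$, every accepted candidate $x_t$ satisfies $P_j(U(x_t))<\delta$.
\end{lemma}
\begin{IEEEproof}
Coalitions with $\Lambda(S)=0$ are never drawn and carry no mass, so we ignore them. Give every other coalition an independent Poisson process of rate one on $[0,\infty)$. Let the draws of $S$ up to step $t$ be its arrivals in $[0,\lambda_t(S)]$. This reproduces the law of the algorithm, because $\lambda_t\ge\lambda_{t-1}$ and $\lambda_t$ is determined by the arrivals up to the levels $\lambda_{t-1}$. If $\xi_S$ is the first arrival of $S$, then $S$ is in the pool at step $t$ exactly when $\xi_S\le\lambda_t(S)$.

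We reveal only the information that determines the run. At step $t$, go through $U(x_t)$ in the fixed order and \emph{inspect} each $S$ by asking whether $\xi_S\le\lambda_t(S)$. Stop at the first positive answer, which identifies $S_t$. If there is none, $x_t$ is accepted. Since the game is fixed, the answers so far determine the current candidate, the current intensity, and the next inspection.

By Lemma \ref{cut}, a coalition is never inspected again after a positive answer. So when $S$ is inspected at step $t$, all that is known about it is $\xi_S>b$, where $b$ is the level at its previous inspection, or $0$ if there was none. Put $y=\lambda_t(S)-b\ge0$. By independence and lack of memory, the answer is negative with conditional probability $e^{-y}$.

Define a process $L$, indexed by inspections and starting at $1$. At the inspection just described, set
\[
\theta=\frac{MP_j(S)}{\lambda_t(S)+MP_j(S)}.
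\]
Multiply $L$ by $e^{\theta y}$ after a negative answer and by $1-\theta$ after a positive answer. The conditional mean of the multiplier is
\[
e^{-(1-\theta)y}+(1-\theta)(1-e^{-y})\le1,
\]
because convexity gives $e^{-(1-\theta)y}\le\theta+(1-\theta)e^{-y}$. Thus $L$ is a nonnegative supermartingale. By the maximal inequality, it reaches $2k/\Delta$ with probability at most $\Delta/(2k)$.

Suppose that $x_t$ is accepted, and take $S\in U(x_t)$. All inspections of $S$ so far were negative, and the last was at step $t$. Their values of $y$ therefore sum to $\lambda_t(S)$. Each had $\theta\ge MP_j(S)/(2\lambda_t(S))$, since $MP_j\le\lambda_{t'}\le\lambda_t$ for $1\le t'\le t$. Together they contribute a factor of at least $e^{MP_j(S)/2}$ to $L$. Every other negative answer contributes at least $1$, and a positive answer at step $t'$ contributes $(1+Mq_{t',j})^{-1}$. By Lemma \ref{weights}, at the end of step $t$,
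\[
L\ge\exp\Big(\frac M2P_j(U(x_t))-\frac{M\delta}4\Big).
\]
If $P_j(U(x_t))\ge\delta$, this is at least $e^{M\delta/4}\ge2k/\Delta$.
\end{IEEEproof}

\begin{theorem}\label{main}
For every family $\mathcal P$, the mechanism of Section \ref{s3} with Algorithm \ref{alg} is $(\delta,\gamma,\Delta)$-accurate, with strict inequality in the stability condition. Its cost is at most
\[
\frac8\delta\Big(T\ln(kT)+\kappa\ln\frac{2kT}\Delta\Big)+n+1+\log_2\frac2\Delta,
\]
where $T=O(n\log(n/\gamma))$.
\end{theorem}
\begin{IEEEproof}
The cost bound is the limit on the draws plus the $n+1$ evaluations of Step 1.

Consider the run without that limit, and let $m_t$ be the number of draws up to step $t$. A Poisson variable $m$ with mean $\nu$ has $\E\,2^m=e^\nu$, so $2^{m_t}e^{-\lambda_t(\mathcal A)}$ is a martingale with mean one. By Lemma \ref{weights}, the final count $m$ satisfies $\E\,2^m\le e^B$. It exceeds the limit with probability at most $e^B4^{-B}\Delta/2\le\Delta/2$.

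By Lemma \ref{reuse} and a union bound, all accepted candidates are stable under all $P_j$, except with probability $\Delta/2$. Lemma \ref{cut} gives optimality.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\gamma\ge n^{-c}$ for a constant $c$. Then
\[
O\Big(\frac{n\log n\,\log(n/\Delta)}\delta\Big)
\]
evaluations suffice to find, with probability $1-\Delta$, an outcome with $\sigma\le\sigma^*+\gamma$ that is blocked by at most a $\delta$ fraction of $\mathcal C_{i,s}$, for every participant $i$ and every size $s$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{main} with $k<n^2$, $T=O(n\log n)$ and (\ref{kappa}).
\end{IEEEproof}

Stability is preserved under mixtures. This one outcome therefore lies in the $\delta$-probable core of every distribution that treats the participants symmetrically, including the uniform distribution used in \cite{ji}.

The samples can be drawn without listing $\mathcal A$. For the intensity $M\Lambda$, draw $\mathrm{Poisson}(M)$ coalitions from each $P_j$, and keep a draw $S$ only if $j$ is the first index maximizing $P_j(S)$. Discarded draws are not evaluated. All other intensities are nonnegative combinations of the $P_j$.

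If the $P_j$ are unknown and can only be sampled, place each on its own copy of $\mathcal A$. Then $q_{t,j}$ is $1/(M+\omega_{t,j})$ or $0$, so no probabilities are needed, and the same proof gives Theorem \ref{main} with $\kappa=k$.

\section{Lower Bounds}\label{s5}
We show that Corollary \ref{cor} is tight, that adaptivity is necessary, and that the method is close to optimal for every family. In the first two subsections, $n$ is larger than an absolute constant, and
\begin{equation}\label{range}
2^{-\sqrt n/2}\le\delta\le10^{-4},\qquad 2^{-\sqrt n/2}\le\Delta\le1/8.
\end{equation}

\subsection{Tightness}
The \emph{flat game} has $w(S)=1/2$ for all $S\ne\emptyset$. For $W\subseteq\mathcal A$ and $\gamma\le1/4$, let $w_W$ be obtained from it by raising the value of each coalition in $W$ to $1/2+2\gamma$.

\begin{lemma}\label{flat}
If $x$ satisfies the optimality condition in the flat game, then every coalition in $W$ blocks $x$ in $w_W$.
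\end{lemma}
\begin{IEEEproof}
The flat game has $\pi^{VCG}=0$ and $\sigma^*=0$, so $|\pi_i+\varsigma\epsilon|\le\gamma$ for all $i$. For either sign, this implies $\pi_i-\epsilon\ge-\gamma$. For $S\in W$, we obtain $\pi(N\setminus S)-\epsilon\ge-\gamma>-2\gamma$, which is (\ref{block}).
\end{IEEEproof}

\begin{theorem}\label{tight}
Assume (\ref{range}) and $\gamma\le1/4$. Every $(\delta,\gamma,\Delta)$-accurate mechanism for $\mathcal P^\star$ has cost $\Omega(n\log n\,\log(1/\Delta)/\delta)$. In this range, Corollary \ref{cor} is therefore optimal up to a constant factor whenever $\Delta\le1/n$.
\end{theorem}
\begin{IEEEproof}
Let $H$ be the sum of $1/s$ over the integers $s\in[\sqrt n+1,n/2]$, so that $H\ge(\ln n)/3$. Choose such an $s$ with probability $1/(sH)$, and choose $i\in N$ uniformly. Any fixed coalition lies in $\mathcal C_{i,s}$ with probability at most $1/(nH)$.

Form $W$ by including each member of $\mathcal C_{i,s}$ independently with probability $2\delta$. Since $|\mathcal C_{i,s}|\ge2^{\sqrt n}$, the Chernoff bound shows that $W$ contains more than a $\delta$ fraction of the class, except with probability $\exp(-\delta2^{\sqrt n}/4)\le\Delta$.

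Let the mechanism have cost $Q$. With probability at least $1/2$ over its coins, its output on the flat game satisfies the optimality condition. Fix such coins. On average, at most $Q/(nH)$ of the evaluated coalitions lie in $\mathcal C_{i,s}$. By Jensen's inequality, none of them lies in $W$ with probability at least
\[
(1-2\delta)^{Q/(nH)}\ge e^{-4\delta Q/(nH)}.
\]
In that case the output on $w_W$ is the same, and all of $W$ blocks it by Lemma \ref{flat}. Accuracy now requires $\Delta\ge\frac12e^{-4\delta Q/(nH)}-\Delta$, that is,
\[
Q\ge\frac{nH}{4\delta}\ln\frac1{4\Delta}.
\]
This proves the claim, as $\Delta\le1/8$.
\end{IEEEproof}

\subsection{Adaptivity}
Call a mechanism \emph{one-shot} if, after evaluating $N$ and all $N\setminus\{i\}$, it chooses all its remaining coalitions at once. It may choose them by any randomized rule and process their values in any way. The mechanism of \cite{ji} is one-shot for every sampling distribution. We need two lemmas.

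\begin{lemma}\label{anti}
Let $d\in\mathbb R^n\setminus\{0\}$ have sum zero. Let $R$ be a uniformly random subset of $N$ of size $pn$, where $1/4\le p\le1/2$. Then $\Pr[d(R)>\|d\|/50]\ge1/320$.
\end{lemma}
\begin{IEEEproof}
The variable $Y=d(R)$ has mean zero and variance $v^2\ge p(1-p)\|d\|^2\ge\frac3{16}\|d\|^2$. The mean of a continuous convex function of a sum sampled without replacement is at most its mean with replacement \cite[Theorem 4]{hoeffding}. Hence
\[
\E Y^4\le(p+3p^2)\|d\|^4\le\frac{1+3p}{p(1-p)^2}\,v^4\le20v^4.
\]
H\"older's inequality gives $\E|Y|\ge v/\sqrt{20}$, so $\E Y_+\ge v/\sqrt{80}$. By the Paley--Zygmund inequality, $Y>v/\sqrt{320}$ with probability at least $1/320$. Finally, $v/\sqrt{320}\ge\|d\|/50$.
\end{IEEEproof}

Put $a=1/(4n)$. Let $\mathcal G$ be the set of games with $w(N)=3/4$ and $\pi^{VCG}=(a,\dots,a,0)$.

\begin{lemma}\label{hidden}
Assume (\ref{range}) and $\gamma\le n^{-4}$. Let $n/2\le s\le3n/4$ and $\rho=1280\delta$. Suppose that a mechanism never evaluates more than $n/(16\rho)$ coalitions of size $s$. Then on some game in $\mathcal G$, with probability at least $1/2$, its output violates optimality or is blocked by more than a $\delta$ fraction of the coalitions of size $s$.
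\end{lemma}
\begin{IEEEproof}
We hide a random feasible outcome in the values of a few coalitions of size $s$.

\emph{The game.} Let $p=1-s/n$, $\mu=1/(8n^2)$ and $\eta=n^{-3}$. Define $g\in\mathbb R^n$ by $g_i=-p$ for $i<n$, with $g_n=p(n-1)+1$ if $\varsigma=1$ and $g_n=0$ if $\varsigma=-1$. Then $\|g\|\le n$. Define $\bar x=(\bar\pi,\bar\epsilon)$ by
\[
\bar\pi_i=a-\mu(p+g_n)\ \ (i<n),\quad\bar\pi_n=0,\quad\bar\epsilon=\mu g_n.
\]
Let $z$ be a standard Gaussian vector in $V=\{z\in\mathbb R^n:z_n=0,\ z(N)=0\}$, and put $\pi^z=\bar\pi+\eta z$ and $x^z=(\pi^z,\bar\epsilon)$. Mark each coalition of size $s$ independently with probability $\rho$. A marked coalition has value
\[
w(S)=3/4-\pi^z(N\setminus S)+\bar\epsilon.
\]
The values of $N$ and all $N\setminus\{i\}$ are those prescribed by $\mathcal G$. All other nonempty coalitions have value $1/2$. If an answer falls outside $[0,1]$, we stop the mechanism with an arbitrary output.

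With probability $1-o(1)$ we have $\|z\|^2\le2n$. On this event $\eta|z_i|\le\mu p$, so $a/2\le\pi_i^z\le a$ for $i<n$. Also $\bar\epsilon\le a/2$. It follows that nonempty coalitions have values in $[1/2,3/4]$, that $w\in\mathcal G$, and that no coalition blocks $x^z$.

\emph{A consequence of optimality.} Write $u(x)=\pi-\pi^{VCG}+\varsigma\epsilon\mathbf 1$ and $\ell(x)=p\,\pi(N)-\epsilon$. Then $u(\bar x)=\mu g$, and
\begin{align*}
\langle g,u(x)\rangle+\ell(x)={}&p(n-1)a+(p+g_n)\pi_n\\
&+(\varsigma g(N)-1)\epsilon.
\end{align*}
For either sign, the last two terms are nonnegative on $X$ and vanish at $\bar x$. Since $\ell(x^z)=\ell(\bar x)$, the Cauchy--Schwarz inequality gives
\[
\ell(x)-\ell(x^z)\ge\mu\|g\|^2-\|g\|\sigma(x).
\]
Since $z\perp g$, on the event $\|z\|^2\le2n$ we have
\[
\sigma^*\le\sigma(x^z)=\sqrt{\mu^2\|g\|^2+\eta^2\|z\|^2}\le\mu\|g\|+\frac{\eta^2n}{\mu\|g\|}.
\]
On this event, every $x$ with $\sigma(x)\le\sigma^*+\gamma$ therefore satisfies
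\begin{equation}\label{mean}
\ell(x)-\ell(x^z)\ge-\eta^2n/\mu-\gamma n\ge-9\eta.
\end{equation}

\emph{What the mechanism learns.} Each newly evaluated coalition of size $s$ is marked with probability $\rho$. By Markov's inequality, with probability at least $3/4$ the mechanism evaluates at most $n/4$ marked coalitions. Each reveals one linear function of $z$. Condition on the coins, the marks and the answers, which determine the output $x=(\pi,\epsilon)$. Let $V'\subseteq V$ be the common kernel of the revealed functions, so that $\dim V'\ge n/2$. Conditioning on one answer at a time shows that the projection of $z$ onto $V'$ is still standard Gaussian.

Let $d$ be the projection of $\pi-\pi^z$ onto $\mathbf 1^\perp\supseteq V'$. The projection of $d/\eta$ onto $V'$ is a shifted standard Gaussian vector. Its squared norm stochastically dominates a $\chi^2$ variable with $\dim V'$ degrees of freedom. Hence $\|d\|\ge\eta\sqrt n/2$ with overall probability at least $3/4-o(1)$.

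\emph{Blocking coalitions.} By (\ref{block}), a marked $S$ blocks $x$ exactly when
\[
Z(S)=\ell(x)-\ell(x^z)+d(N\setminus S)
\]
is positive. Suppose that (\ref{mean}) holds and $\|d\|\ge\eta\sqrt n/2$. Then $\|d\|/50>9\eta$, and Lemma \ref{anti} gives $Z(S)>0$ for at least a $1/320$ fraction of the coalitions of size $s$. There are at least $2^{n/4}$ coalitions of this size, so by (\ref{range}) at least a $1/640$ fraction have $Z(S)>0$ and were not evaluated.

Given the coins, $z$ and the marks of the evaluated coalitions, the function $Z$ is fixed and the other marks are still independent. As $\rho/640=2\delta$, the Chernoff bound shows that more than a $\delta$ fraction block, with conditional probability $1-o(1)$.

Altogether, with probability at least $3/4-o(1)$, the game lies in $\mathcal G$ and the output fails one of the two conditions. Averaging gives the required game.
\end{IEEEproof}

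\begin{theorem}\label{oneshot}
Assume (\ref{range}) and $\gamma\le n^{-4}$.
\begin{enumerate}[(a)]
\item Every $(\delta,\gamma,\Delta)$-accurate mechanism for the uniform distribution on coalitions of one size $s\in[n/2,3n/4]$ has cost $\Omega(n/\delta)$.
\item Every one-shot $(\delta,\gamma,\Delta)$-accurate mechanism for $\mathcal P^\star$ has cost $\Omega(n^2/\delta)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) follows directly from Lemma \ref{hidden}.

For (b), let the cost be $Q$. Averaging over $i$ shows that the mechanism is accurate for the uniform distribution on each size. Its list of coalitions has the same law on all games in $\mathcal G$. There are at least $n/5$ sizes in $[n/2,3n/4]$, so one of them, say $s$, receives at most $5Q/n$ evaluations in expectation. Make the mechanism give up when its list has more than $20Q/n$ coalitions of size $s$. On every game in $\mathcal G$, it now fails with probability at most $1/8+1/4<1/2$. Lemma \ref{hidden} forces $20Q/n>n/(16\rho)$.
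\end{IEEEproof}

For $\gamma\le n^{-4}$, the hard games in Theorems \ref{tight} and \ref{oneshot} have the form (\ref{fl}). Take $b_0=1/2$, $\beta_i=1/(2n)$ and the accuracies $A_S=n(2w(S)-1)/|S|$, which lie in $[0,1]$ and vanish on singletons.

\subsection{Arbitrary Families}
The number $\kappa$ can overstate the difficulty of a family, for example when its members differ only on sets of mass below $\delta$. A finer measure is the fractional hitting number $\tau$. It is the minimum of $\nu(\mathcal A)$ over all $\nu:\mathcal A\to\mathbb R_+$ such that
\begin{equation}\label{hit}
\nu(W)\ge1\quad\text{whenever}\quad\max_jP_j(W)>\delta.
\end{equation}

\begin{theorem}\label{every}
Let $\mathcal P$ be any family of $k$ distributions, and let $\delta<1/2$, $\gamma\le1/4$ and $\Delta\le1/3$. Every $(\delta,\gamma,\Delta)$-accurate mechanism has cost at least $\tau/3$. There is a $(2\delta,\gamma,\Delta)$-accurate mechanism with cost
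\[
O\big(\tau\log(kT/\Delta)+T\log(kT)/\delta\big).
\]
\end{theorem}
\begin{IEEEproof}[Proof (Lower Bound)]
Let $\phi(S)$ be the probability that the mechanism evaluates $S$ on the flat game, and let $\max_jP_j(W)>\delta$. With probability at least $1-\Delta-\phi(W)$, that run satisfies the optimality condition and avoids $W$. By Lemma \ref{flat}, the same run fails on $w_W$. So $\phi(W)\ge1-2\Delta\ge1/3$. Thus $3\phi$ satisfies (\ref{hit}), and the cost is at least $\phi(\mathcal A)\ge\tau/3$.
\end{IEEEproof}
\begin{IEEEproof}[Proof (Upper Bound)]
Let $\nu$ attain $\tau$, and note that $\tau\ge1$. Put
\[
D_j=\{S:\ 2\delta\nu(S)<\min(P_j(S),\delta)\}.
\]
We claim that $P_j(D_j)\le\delta$. Otherwise take a minimal $W\subseteq D_j$ with $P_j(W)>\delta$. Either $W$ is a singleton or $P_j(W)\le2\delta$. In both cases $\nu(W)<1$, contrary to (\ref{hit}).

Let $P_j'$ equal $\min(P_j,\delta)$ outside $D_j$ and zero on $D_j$. Then $\max_jP_j'\le2\delta\nu$, so these measures have $\kappa\le2\delta\tau$. Applied to them, Theorem \ref{main} has the stated cost and gives $P_j'(U(x))<\delta$ for all $j$. In particular, no $S\in U(x)\setminus D_j$ has $P_j(S)\ge\delta$. Hence $P_j(U(x))\le P_j'(U(x))+P_j(D_j)<2\delta$.
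\end{IEEEproof}

\section{Conclusion}\label{s6}
We have strengthened the sampling guarantee for core-selecting payments from one distribution of coalitions to a family, and replaced the cost $n\kappa/\delta$ by $(n+\kappa)/\delta$, up to logarithmic factors. A server can thus protect every participant at every coalition size with nearly linearly many model evaluations. At inverse polynomial tolerance and failure probability, our count for this task is optimal up to a constant factor, and sampling in advance is worse by a factor of nearly $n$.

Two matters lie outside these results. The mechanism needs a positive tolerance $\gamma$, whereas the value of a sampled program never exceeds $\sigma^*$. Also, we have counted model evaluations and not arithmetic operations. Lemma \ref{cut} uses only that each cut removes a third of the volume, so approximate centroids obtained by random walks \cite{bv} can replace exact ones, but we have not analyzed or tested such an implementation.

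\end{document}
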